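# Drifting Games with Logarithmically Many Chips

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schapire's OS algorithm for the drifting game has loss at most $\phi_0(\mathbf 0)$, and no shepherd can do better in the limit of many chips. The known quantitative forms of this theorem require the number of chips $m$ to be polynomial in the number of rounds $T$. We show that logarithmically many chips suffice under broad conditions.

Suppose the permitted drifts form a product set in $\mathbb R^n$, and either the loss is unate or the factors are grids or intervals. Then OS is within $O(n\log T/m)$ of optimal. This covers binary, abstaining, confidence-rated and multiclass boosting, and the rate cannot be improved in one dimension. For an arbitrary set of drifts and a $\lambda$-Lipschitz loss, we prove a bound of $O(\lambda\sqrt{T/m}+\log T/m)$, which is dimension-free in the Euclidean case.

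**Keywords:** drifting games, boosting, on-line learning, lower bounds

## 1. Introduction

In the drifting game of Schapire (2001), which generalizes Freund's (1995) majority-vote game, a shepherd tries to steer $m$ chips to positions of low loss in $T$ rounds. Schapire's main result has two halves. The OS algorithm guarantees average loss $\phi_0(\mathbf 0)$, a number that does not depend on $m$. Conversely, an adversary can force loss $\phi_0(\mathbf 0)-\epsilon$ once $m$ is large enough. This paper is about how large $m$ has to be.

For losses in $[0,1]$, the original proof takes $m$ of order $(T/\epsilon)^2\log(T/\epsilon)$. Mukherjee and Schapire (2013) reduced this to order $T/\epsilon$ for their multiclass games. Earlier, they gave a signing argument for one-dimensional games with continuous experts (Mukherjee & Schapire, 2010). Wang and Kohn (2022) use that argument for threshold losses with drifts in $[-1,1]$ and $\delta$ of order $T^{-1/2}$. They obtain error $O(T^{-\theta/4})$ from $T^{1/2+\theta/4}$ chips, a rate of $\sqrt T/m$. For binary boosting they need more than $T^2$ chips. An error of order $\sqrt T$ chips also appears in Cooper and Ellis's (2009) analysis of deterministic random walks for liar games.

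In Section 3, we state two lower bounds that need only order $\log T$ chips. The first applies to product sets of drifts, in any dimension, with no smoothness assumption on the loss. The second applies to every set of drifts, provided the loss varies on the scale $\sqrt T$. Section 4 gives consequences for learning.

Both bounds come from one adversary, described in Section 5. The arguments above pay for a rounding error on every round. Our adversary instead records the error as a debt, by pretending that a chip is somewhere it is not. A chip in debt has some freedom of movement, and this freedom is used to cancel later errors. When debts are priced on a geometric scale, only logarithmically many are ever outstanding. Section 6 derives the two bounds from this construction.

In Section 7, we show that the first bound is tight for $n=1$ up to a constant factor. We also show that its hypotheses cannot simply be dropped.

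## 2. Drifting games

A game is specified by $T$, $m$, a set $B\subseteq\mathbb R^n$, a number $\delta\ge0$, dual exponents $p,q$, and a loss $L:\mathbb R^n\to\mathbb R$. All chips start at the origin. On each round, the shepherd announces vectors $\mathbf w_1,\dots,\mathbf w_m\in\mathbb R^n$. The adversary then adds a drift $\mathbf z_i\in B$ to the position $\mathbf s_i$ of each chip, subject to

$$\sum_i\mathbf w_i\cdot\mathbf z_i\ \ge\ \delta\sum_i\|\mathbf w_i\|_p. \tag{1}$$

After $T$ rounds the shepherd suffers $\frac1m\sum_iL(\mathbf s_i)$. We write $V_m$ for the infimum, over shepherd strategies, of the worst-case loss. Schapire's three assumptions are in force throughout.

*Assumption 1.* Every $\mathbf z\in B$ has $\|\mathbf z\|_q\le1$.

*Assumption 2.* $L$ takes values in an interval of finite length $R>0$.

*Assumption 3.* For some $\mu>0$, each $\mathbf w$ admits a $\mathbf z\in B$ with $\mathbf w\cdot\mathbf z\ge(\delta+\mu)\|\mathbf w\|_p$.

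The potentials are $\phi_T=L$ and

$$\phi_{t-1}(\mathbf s)=\min_{\mathbf w}\sup_{\mathbf z\in B}\big(\phi_t(\mathbf s+\mathbf z)+\mathbf w\cdot\mathbf z-\delta\|\mathbf w\|_p\big). \tag{2}$$

Schapire (2001, Sections 4 and 5) proves that they are well defined and bounded, that $V_m\le\phi_0(\mathbf 0)$, and that $V_m\to\phi_0(\mathbf 0)$ as $m\to\infty$.

Let $\Lambda\in(0,R]$ be such that $L(\mathbf s+\mathbf z)-L(\mathbf s+\mathbf z')\le\Lambda$ for all $\mathbf s\in\mathbb R^n$ and $\mathbf z,\mathbf z'\in B$. The choice $\Lambda=R$ is always allowed. Backward induction in Eq. (2) gives

$$\phi_t(\mathbf s+\mathbf z)-\phi_t(\mathbf s+\mathbf z')\le\Lambda\qquad\text{for all }t. \tag{3}$$

With $\lg$ denoting the binary logarithm, put

$$\ell=2+\lg(1+\mu T\Lambda/R).$$

Assumptions 1 and 3 imply $\mu\le1$, so $\ell\le2+\lg(1+T)$.

Let $U=\{\mathbf u:\|\mathbf u\|_q\le\delta\}$. The convex hull of $B$ contains the open $l_q$-ball of radius $\delta+\mu$ about the origin. Indeed, if $\mathbf x$ is outside the hull, some $\mathbf w\ne\mathbf 0$ has $\mathbf w\cdot\mathbf z\le\mathbf w\cdot\mathbf x$ for all $\mathbf z\in B$, and Assumption 3 gives $\|\mathbf x\|_q\ge\delta+\mu$.

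A function is *unate* if it is nondecreasing in every coordinate after a fixed set of coordinates is reflected. All random variables below take finitely many values.

## 3. Two lower bounds

**Theorem 1.** *Let $B=B_1\times\dots\times B_n$ with each $B_c\subseteq\mathbb R$. Suppose that either*

1. *$L$ is unate; or*
2. *each $B_c$ is a finite arithmetic progression or a closed interval.*

*Then for all $m$ and $T$,*

$$V_m\ \ge\ \phi_0(\mathbf 0)-\frac{34\,nR\,\ell}{\mu m}.$$

In the first case the factors $B_c$ are arbitrary. In the second case the bounded loss is arbitrary. The next theorem needs no product structure.

**Theorem 2.** *Let $p=2$, and let $L$ be $\lambda$-Lipschitz in the Euclidean norm, where $\lambda>0$. Then for all $B$, $n$, $m$ and $T$,*

$$V_m\ \ge\ \phi_0(\mathbf 0)-12\lambda\sqrt{\frac T{\mu m}}-\frac{34\,R\,\ell}{\mu m}.$$

*For any other $p$, the same holds with $\mu$ and $\lambda$ replaced by $\mu/\sqrt n$ and $\lambda\sqrt n$.*

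For example, suppose $\mu$ and $R$ are constant and $\lambda=O(1/\sqrt T)$. Then $O(\epsilon^{-2}+\epsilon^{-1}\log T)$ chips give error $\epsilon$ in any Euclidean game. The Lipschitz condition can be traded for a small tolerance in the final positions.

**Corollary 3.** *Let $p=2$ and $\rho>0$, and let $L$ be any bounded loss, with potentials $\phi_t$. The game with loss $L_\rho(\mathbf s)=\sup\{L(\mathbf s'):\|\mathbf s'-\mathbf s\|_2\le\rho\}$ has minimax loss at least*

$$\phi_0(\mathbf 0)-\frac{12R}{\rho}\sqrt{\frac T{\mu m}}-\frac{34R\,(2+\lg(1+T))}{\mu m}.$$

**Proof:** The function $\sup_{\mathbf s'}\big(L(\mathbf s')-(R/\rho)\|\mathbf s'-\mathbf s\|_2\big)$ is $(R/\rho)$-Lipschitz in $\mathbf s$ and lies between $L$ and $L_\rho$. Apply Theorem 2 to it. Both the potentials and the minimax loss are monotone in the loss function. □

## 4. Relation to boosting and on-line learning

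In Schapire's boosting games, chips are training examples and $p=1$. Weak hypotheses with edge $\gamma$ give $\delta=2\gamma$ and $\mu=1-2\gamma$. Binary, abstaining and confidence-rated hypotheses correspond to $n=1$ and $B=\{-1,1\}$, $\{-1,0,1\}$ and $[-1,1]$. Boosting with $n$ classes corresponds to $B=\{-1,1\}^n$.

Theorem 1 applies to all of these. On $m$ distinct examples, no booster that outputs an unweighted vote can guarantee a training error lower than the OS bound by more than

$$\frac{34\,n\,(2+\lg(1+T))}{(1-2\gamma)\,m}.$$

For $\gamma\le1/4$, then, $O(n\log T/\epsilon)$ examples make OS optimal to within $\epsilon$. If the binary loss is a ramp falling from 1 to 0 over a margin interval of length $\theta T$, then $\ell\le2+\lg(1+2/\theta)$, and the error bound does not depend on $T$.

In the expert game of Schapire's Section 7.3, the OS master can be made to err $T$ times only if $m\phi_0(0)\ge1$. By Theorem 1, every weighted-vote master can be made to err $T$ times once $m\phi_0(0)>34\ell$, counting ties as errors. This holds for binary, abstaining and continuous experts. For the special case of binary experts with a fixed error fraction below $1/2$, Cooper and Ellis (2009) have a smaller factor, $O(\sqrt{\log\log T})$.

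## 5. The adversary and its analysis

We begin with two lemmas of a standard kind. The first is a variant of Schapire's Lemma 5 in which the whole mean vector is prescribed.

**Lemma 4.** *For all $t\ge1$, $\mathbf s\in\mathbb R^n$, $\mathbf u\in U$ and $\epsilon>0$, there is a random $\mathbf Y\in B$ with $\mathrm E\mathbf Y=\mathbf u$ and $\mathrm E\phi_t(\mathbf s+\mathbf Y)\ge\phi_{t-1}(\mathbf s)-\epsilon$.*

**Proof:** For $\mathbf x$ in the convex hull of $B$, let $f(\mathbf x)$ be the supremum of $\mathrm E\phi_t(\mathbf s+\mathbf Y)$ over random $\mathbf Y\in B$ with mean $\mathbf x$. This function is bounded and concave, and $\mathbf u$ is interior to its domain. It therefore has a supergradient $-\mathbf w$ at $\mathbf u$. For every $\mathbf z\in B$,

$$\phi_t(\mathbf s+\mathbf z)+\mathbf w\cdot\mathbf z\le f(\mathbf z)+\mathbf w\cdot\mathbf z\le f(\mathbf u)+\mathbf w\cdot\mathbf u\le f(\mathbf u)+\delta\|\mathbf w\|_p.$$

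Thus $\phi_{t-1}(\mathbf s)\le f(\mathbf u)$. □

The second is the extreme-point argument familiar from the Shapley–Folkman lemma (Starr, 1969) and from Beck and Fiala (1981). We write $\nu(f)$ for the mean of $f$ under the distribution $\nu$.

**Lemma 5.** *Let $\nu_1,\dots,\nu_k$ be distributions on finite sets, and let $f_1,\dots,f_k$ be real functions on those sets. There is a random tuple of distributions $(\nu_1',\dots,\nu_k')$ with $\mathrm E\nu_i'=\nu_i$ such that, in every outcome, $\sum_i\nu_i'(f_i)=\sum_i\nu_i(f_i)$ and at most one $\nu_i'$ is not a point mass.*

**Proof:** The tuples with the required sum form a polytope defined by nonnegativity and $k+1$ equations. A vertex has at most $k+1$ positive coordinates, and each of its $k$ distributions has at least one. Write $(\nu_1,\dots,\nu_k)$ as a convex combination of vertices. □

These lemmas alone leave one undecided chip per round, at a total cost of up to $T\Lambda$. To avoid this cost, the adversary gives each chip a *virtual position* $\mathbf y_i$ and pays a penalty for the *offset* $\mathbf e_i=\mathbf y_i-\mathbf s_i$. Evaluating a function at a displaced point, for a price, is the device behind the classical Pasch–Hausdorff envelope. Here we also need the penalty to be steerable.

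Group the coordinates into $N$ blocks so that $B=B_1\times\dots\times B_N$. We will use $N=n$ and $N=1$. Let $G_c$ be the additive group generated by $B_c-B_c$, and let $U_c$ be the projection of $U$ on block $c$. Put

$$\eta=\mu/4,\qquad K=34N/\mu.$$

A *penalty with defect $\kappa\ge0$* for block $c$ is a function $g:G_c\to[0,\infty)$ with $g(0)=0$ and the following two properties.

**(P1)** For all $e\in G_c$ and $z,z'\in B_c$, we have $g(e+z-z')\le g(e)+4$.

**(P2)** Suppose $g(e)>0$, and let $Y\in B_c$ be random with $\mathrm EY\in U_c$. Then there are a vector $v$ and functions $\zeta,h$ on the support of $Y$ with

$$\mathrm E\zeta(Y)=\mathrm EY,\qquad \mathrm Eh(Y)\le g(e)+\kappa.$$

Moreover, for each $y$ in that support and each $x\in[-1,1]$, there is a distribution $P_{y,x}$ on $B_c$ such that $Z\sim P_{y,x}$ satisfies

$$\mathrm EZ=\zeta(y)+xv,\qquad \mathrm Eg(e+y-Z)\le h(y)-\eta x.$$

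Here $Y$ is the virtual drift, $Z$ is the real drift, and $x$ is a control. A random control of mean zero shifts the penalty bound without changing the mean of the real drift.

**Theorem 6.** *Suppose every block $c$ has a penalty $g_c$ with defect $\kappa$. Let $J\ge1$ be an integer and let $\epsilon>0$. Against any shepherd, the adversary can end the game with virtual positions $\mathbf y_i$ such that*

1. *all but at most $KJ$ chips have $g_c(e_{ic})=0$ for every $c$; and*
2. *$\sum_iL(\mathbf y_i)\ge m\phi_0(\mathbf 0)-T\Lambda\,(2^{-J}+9\kappa/\mu)-\epsilon$.*

**Proof:** We index blocks of chips by pairs $\pi=(i,c)$ and drop the subscript on $g$. Offsets $e_\pi$ will always lie in $G_c$. Call $\pi$ a *debt* if $g(e_\pi)>0$. Each debt is assigned a *level* in $\{1,\dots,J\}$. Define prices

$$a_j=2^{\,j-J-1}\frac{\Lambda}{4N}\qquad(1\le j\le J+1),$$

and write $a_\pi$ for the price of the level of $\pi$.

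Let $M=N+\lceil32N/\mu\rceil$. We maintain the invariant that each level holds at most $M+N-1$ debts. Since $M+N-1\le K$, this gives Part 1.

The *worth* of chip $i$ after round $t$ is

$$\phi_t(\mathbf y_i)-\sum_{\pi\text{ a debt of }i}a_\pi\,g(e_\pi).$$

Let $\Phi_t$ be the total worth. Initially all $\mathbf y_i=\mathbf 0$, so $\Phi_0=m\phi_0(\mathbf 0)$. At the end, $\sum_iL(\mathbf y_i)\ge\Phi_T$. It therefore suffices to achieve on each round

$$\Phi_t\ge\Phi_{t-1}-\Lambda\,(2^{-J}+9\kappa/\mu)-\epsilon/T. \tag{4}$$

Fix a round $t$ and the shepherd's weights. Choose $\mathbf u_i\in U$ with $\mathbf w_i\cdot\mathbf u_i=\delta\|\mathbf w_i\|_p$. We will construct random real drifts $\mathbf Z_i\in B$ with $\mathrm E\mathbf Z_i=\mathbf u_i$, together with new virtual positions and levels, so that Eq. (4) and the invariant hold in *every* outcome. Eq. (1) then holds in expectation, hence in some outcome, and the adversary plays that outcome.

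Let $r$ be the lowest level holding fewer than $M$ debts, with $r=J+1$ if there is none. A debt is *low* if its level is below $r$, and *high* otherwise. These terms refer to the state at the start of the round.

*Step 1: Deciding all but one chip.* For each chip, Lemma 4 gives a random $\mathbf Y_i\in B$ with mean $\mathbf u_i$ and

$$\mathrm E\phi_t(\mathbf y_i+\mathbf Y_i)\ge\phi_{t-1}(\mathbf y_i)-\epsilon/(mT).$$

For each debt, apply (P2) to $e_\pi$ and $Y_\pi$, obtaining $v_\pi$, $\zeta_\pi$, $h_\pi$ and $P^\pi$.

Given $\mathbf Y_i$, set $Z_\pi=Y_\pi$ if $\pi$ is not a debt, and draw $Z_\pi\sim P^\pi_{Y_\pi,0}$ if it is a high debt. The real drifts of the low debts are left open. Let $\omega_i$ consist of $\mathbf Y_i$ and the $Z_\pi$ just defined for chip $i$, and let $\nu_i$ be its distribution. With sums over the debts of chip $i$, put

$$f_i(\omega_i)=\phi_t(\mathbf y_i+\mathbf Y_i)-\sum_{\pi\text{ high}}a_\pi g(e_\pi+Y_\pi-Z_\pi)-\sum_{\pi\text{ low}}a_\pi h_\pi(Y_\pi).$$

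The prices of all debts add up to at most $Ka_{J+1}\le9\Lambda/\mu$. So (P2) gives

$$F:=\sum_i\nu_i(f_i)\ \ge\ \Phi_{t-1}-9\kappa\Lambda/\mu-\epsilon/T. \tag{5}$$

Now draw a tuple $(\nu_1',\dots,\nu_m')$ by Lemma 5. It determines a chip $i^*$ and fixes $\omega_i$ for every $i\ne i^*$. (Take $i^*=1$ if all the $\nu_i'$ are point masses.) In Steps 2 and 3 we condition on this tuple.

*Step 2: The remaining chip.* We omit the subscript $i^*$. Draw $\omega\sim\nu'$, and then draw $Z_\pi\sim P^\pi_{Y_\pi,0}$ for each low debt of this chip. This determines its real drift $\mathbf Z$.

Let $W$ be the worth the chip would have with virtual position $\mathbf y+\mathbf Y$ and unchanged levels. This choice creates no new debt, and $\mathrm EW\ge\nu'(f)$ by (P2). Let $W^*$ be the largest possible value of $W$, attained at $(\mathbf Y^*,\mathbf Z^*)$, and put $\mathbf e^*=\mathbf e+\mathbf Y^*-\mathbf Z^*$.

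Whatever $\mathbf Z$ was drawn, there is a second option with worth at least $W^*-4Na_r$.

- If $r\le J$, take virtual position $\mathbf y+\mathbf Y^*$. The new offset is $\mathbf e^*+\mathbf Z^*-\mathbf Z$. Give each new debt level $r$, and give each surviving debt of level $j$ the level $\min\{j,r\}$. By (P1), each block is charged at most $4a_r$ more than it is in $W^*$.
- If $r=J+1$, take virtual position $\mathbf s+\mathbf Z+\mathbf e^*$ and keep the levels. The charges are those in $W^*$. By Eq. (3), the potential is smaller by at most $\Lambda=4Na_r$.

The adversary takes the better option, which does not affect the real drift. The chip's worth is then at least $\widetilde W=\max\{W,\,W^*-4Na_r\}$. Put $X_r=\widetilde W-\mathrm E\widetilde W$. Then

$$\widetilde W\ge\nu'(f)+X_r,\qquad \mathrm EX_r=0,\qquad |X_r|\le4Na_r. \tag{6}$$

Only level $r$ can gain debts, and only if $r\le J$. It held at most $M-1$ and gains at most $N$, so the invariant is preserved.

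*Step 3: Passing the error down.* Each chip $i\ne i^*$ takes virtual position $\mathbf y_i+\mathbf Y_i$ and keeps the levels of its surviving debts. It acquires no new debts. It remains to choose the real drifts of the low debts of these chips.

We treat the levels $j=r-1,\dots,1$ in turn. Suppose $X_{j+1}$ has been defined, with mean zero and $|X_{j+1}|\le4Na_{j+1}=8Na_j$. Let $Q_j$ be the set of level-$j$ debts on chips other than $i^*$. Since $|Q_j|\ge M-N\ge8N/\eta$, the control

$$x_j=-\frac{X_{j+1}}{\eta\,a_j|Q_j|}$$

lies in $[-1,1]$. It has mean zero.

Apply Lemma 5 to the distributions $P^\pi_{Y_\pi,x_j}$ and the functions $z\mapsto-a_jg(e_\pi+Y_\pi-z)$, for $\pi\in Q_j$. Draw the $Z_\pi$ from the resulting tuple. Let $C_j$ be the sum of the function values, and let $X_j$ be $C_j$ minus its mean given all draws before level $j$.

Then $X_j$ has mean zero. Also $|X_j|\le4a_j$, because at most one distribution in the tuple is not a point mass and each function varies by at most $4a_j$, by (P1). So the construction can continue to the next level. By (P2) and the choice of $x_j$,

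$$C_j\ \ge\ -\sum_{\pi\in Q_j}a_jh_\pi(Y_\pi)-X_{j+1}+X_j. \tag{7}$$

We now add the worths of all chips, using Eqs. (6) and (7). The errors telescope:

$$\Phi_t\ \ge\ F+X_r+\sum_{j<r}(X_j-X_{j+1})\ =\ F+X_1.$$

Since $|X_1|\le4Na_1=2^{-J}\Lambda$, Eq. (5) gives Eq. (4) in every outcome.

*Step 4: The means.* Each $\mathbf Z_i$ lies in $B$ because $B$ is the product of its blocks. Averaged over the tuple of Step 1, $\omega_i$ has its original distribution $\nu_i$. Hence $\mathrm EZ_\pi=u_\pi$ whenever $\pi$ is not a low debt.

Let $\pi$ be a low debt of level $j$, and condition on that tuple. If $\pi$ belongs to $i^*$, then $Z_\pi$ has the same conditional mean as $\zeta_\pi(Y_\pi)$. Otherwise its conditional mean is $\zeta_\pi(Y_\pi)+(\mathrm Ex_j)v_\pi=\zeta_\pi(Y_\pi)$. Removing the conditioning gives $\mathrm EZ_\pi=\mathrm E\zeta_\pi(Y_\pi)=u_\pi$. □

## 6. Deriving the lower bounds

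In Theorem 6, take $J=\lceil\lg(1+\mu T\Lambda/R)\rceil$. Then $T\Lambda2^{-J}\le KR$ and $J+1\le\ell$. Suppose every chip without debts satisfies $L(\mathbf s_i)\ge L(\mathbf y_i)-\xi$ for some $\xi\ge0$. Each of the other chips, of which there are at most $KJ$, satisfies $L(\mathbf s_i)\ge L(\mathbf y_i)-R$. Letting $\epsilon\to0$ gives

$$V_m\ \ge\ \phi_0(\mathbf 0)-\frac{34NR\,\ell}{\mu m}-\frac{9\kappa T\Lambda}{\mu m}-\xi. \tag{8}$$

It remains to supply penalties.

For Theorem 1 we take $N=n$ and obtain $\kappa=\xi=0$. In this setting $U_c=[-\delta,\delta]$ and $B_c\subseteq[-1,1]$. Assumption 3, applied to the two directions of coordinate $c$, gives points $\alpha,\beta\in B_c$ with $\alpha\le-\delta-\mu$ and $\beta\ge\delta+\mu$. When checking (P2), we write $u=\mathrm EY$.

### 6.1. Unate loss functions

**Proof of Theorem 1, Part 1:** Reflect coordinates so that $L$ is nondecreasing. Let $g(e)=e+2$ for $e>0$, and $g(e)=0$ otherwise. Property (P1) holds since $|z-z'|\le2$.

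For (P2), let $P_{y,x}$ be the distribution on $\{\alpha,\beta\}$ with mean $u+\eta x$. Thus $\zeta\equiv u$ and $v=\eta$. Since $e>0$, the new offset $e'=e+y-Z$ exceeds $-2$, so $g(e')\le e'+2$. Therefore

$$\mathrm Eg(e')\le g(e)+y-u-\eta x,$$

and $h(y)=g(e)+y-u$ gives defect zero.

A chip without debts has $\mathbf y_i\le\mathbf s_i$ in every coordinate. So $\xi=0$ in Eq. (8). □

### 6.2. Grids and intervals

When the loss is arbitrary, the real chip must meet the virtual one exactly, and must not jump over it.

**Proof of Theorem 1, Part 2:** Take $\alpha,\beta$ to be the endpoints of $B_c$, and let $b=\beta-\alpha$, so that $2\mu\le b\le2$. Let $g(e)=|e|+2$ for $e\ne0$, and $g(0)=0$. Property (P1) is clear. A chip without debts has $\mathbf y_i=\mathbf s_i$, so $\xi=0$.

For (P2), we may assume $e>0$ by reflection. Put

$$\hat y=\min\{y+e,\beta\},\qquad \hat u=\mathrm E\hat Y\ge u,\qquad \sigma=\Pr[Y+e\le\beta].$$

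Because $e\in G_c$ and $B_c$ is a progression or an interval, $\hat y\in B_c$. We always take $Z\in\{\alpha,\hat y\}$. Then $e'=e+y-Z\ge0$, and for fixed $y$,

$$\mathrm Eg(e')=g(e)+y-\mathrm EZ-2\Pr[e'=0]. \tag{9}$$

*Case 1: $\sigma\ge(\beta-u)/(2b)$.* Regardless of $x$, let $Z=\hat y$ with probability $\theta=(u-\alpha)/(\hat u-\alpha)$, and $Z=\alpha$ otherwise. Thus $v=0$ and $\zeta(y)=\alpha+\theta(\hat y-\alpha)$, so $\mathrm E\zeta(Y)=u$. Let $h(y)$ be the right side of Eq. (9) plus $\eta$. Then $\mathrm Eg(e')\le h(y)-\eta x$ for all $x\in[-1,1]$.

The offset vanishes when $y+e\le\beta$ and $Z=\hat y$. Hence $\mathrm Eh(Y)\le g(e)-2\theta\sigma+\eta$. The numbers $u-\alpha$ and $\beta-u$ are both at least $\mu$, and one of them is at least $b/2$. So

$$2\theta\sigma\ge\frac{(u-\alpha)(\beta-u)}{b^2}\ge\frac\mu{2b}\ge\eta,$$

and the defect is zero.

*Case 2: $\sigma<(\beta-u)/(2b)$.* Now $\beta-\hat u\le b\sigma<(\beta-u)/2$, which gives

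$$e\ \ge\ \hat u-u\ >\ \mu/2\ =\ 2\eta.$$

It follows that $\hat y-\alpha\ge\min\{e,b\}\ge2\eta$ for every $y$, and that $\alpha+\eta\le u\le\hat u-\eta$. We can therefore choose $\theta\in[0,1]$ so that

$$\zeta(y)=(1-\theta)(\alpha+\eta)+\theta(\hat y-\eta)$$

satisfies $\mathrm E\zeta(Y)=u$. Since $\zeta(y)\in[\alpha+\eta,\hat y-\eta]$, there is a distribution $P_{y,x}$ on $\{\alpha,\hat y\}$ with mean $\zeta(y)+\eta x$. By Eq. (9), the choices $v=\eta$ and $h(y)=g(e)+y-\zeta(y)$ give defect zero.

In both cases, Eq. (8) completes the proof. □

### 6.3. Arbitrary sets of drifts

**Proof of Theorem 2:** Let $p=2$ and $N=1$. We may assume $\Lambda\le2\lambda$. For a radius $\rho>0$, let $g(\mathbf e)=\|\mathbf e\|_2-\rho+2$ if $\|\mathbf e\|_2>\rho$, and $g(\mathbf e)=0$ otherwise. Property (P1) follows from the triangle inequality.

For (P2), let $\mathbf u=\mathrm E\mathbf Y$ and $\hat{\mathbf e}=\mathbf e/\|\mathbf e\|_2$. Take $\zeta\equiv\mathbf u$ and $\mathbf v=\eta\hat{\mathbf e}$. The point $\mathbf u+x\mathbf v$ lies in the convex hull of $B$, and we let $P_{\mathbf y,x}$ be any distribution on $B$ with this mean.

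Put $\mathbf d=\mathbf y-\mathbf Z$, so that $\|\mathbf d\|_2\le2$. Since $\|\mathbf e+\mathbf d\|_2>\rho-2$, we have $g(\mathbf e+\mathbf d)\le\|\mathbf e+\mathbf d\|_2-\rho+2$. Concavity of the square root gives

$$\|\mathbf e+\mathbf d\|_2\le\|\mathbf e\|_2+\hat{\mathbf e}\cdot\mathbf d+\frac{\|\mathbf d\|_2^2}{2\|\mathbf e\|_2}.$$

So (P2) holds with $h(\mathbf y)=g(\mathbf e)+\hat{\mathbf e}\cdot(\mathbf y-\mathbf u)+2/\rho$ and $\kappa=2/\rho$.

A chip without debts is within $\rho$ of its virtual position, so we may take $\xi=\lambda\rho$. The last two terms subtracted in Eq. (8) total at most

$$\frac{36\lambda T}{\mu m\rho}+\lambda\rho.$$

Choosing $\rho=6\sqrt{T/(\mu m)}$ gives the stated bound.

We used $p=2$ only through two facts: $B$ lies in the Euclidean unit ball, and its convex hull contains the open Euclidean ball of radius $\mu$ about each point of $U$. For $q<2$, both hold with $\mu/\sqrt n$ in place of $\mu$. For $q>2$, both hold with $\mu/\sqrt n$ after $B$ and $\delta$ are divided by $\sqrt n$ and $L(\mathbf s)$ is replaced by $L(\sqrt n\,\mathbf s)$. This rescaling changes neither $V_m$ nor $\phi_0(\mathbf 0)$. □

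## 7. Limits on the lower bounds

Both examples in this section have $n=1$, $\delta=0$ and $R=\Lambda=1$. When $\delta=0$, replacing the supremum in Eq. (2) by an average shows that $\phi_0(0)\ge\mathrm EL(Z_1+\dots+Z_T)$ for any independent mean-zero drifts $Z_t\in B$.

### 7.1. The rate is tight

For $n=1$, Theorem 1 bounds the gap by $O(\log(\mu T)/(\mu m))$ when $\mu T\ge2$. We show that this is the right dependence on $T$, $\mu$ and $m$ together. The shepherd's strategy adapts the recursion that Gupta and Zhang (2024) use against binary feedback codes. Their recursion secures one chip per stage, while ours secures order $1/\mu$.

**Theorem 7.** *Let $0<\mu\le1/2$ and $D=\mu T\ge7$, and suppose $D^{1/4}\le\mu m\le e^{\sqrt D/48}$. For $B=\{-\mu,1-\mu\}$, there is a threshold loss with*

$$\phi_0(0)-V_m\ \ge\ \frac1{\mu m}\Big(\frac{\log_3D}{16}-1\Big).$$

**Proof:** Call the drift $1-\mu$ a *jump*. Put

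$$j=\lfloor\tfrac14\log_3D\rfloor,\qquad H=\lfloor D(1+3^{-j}/2)\rfloor.$$

Let $L(s)=1$ for $s<H-D$, and $L(s)=0$ otherwise. A chip then has loss zero exactly when it jumps at least $H$ times.

We have $H\ge D+D^{3/4}/4$. The Chernoff bound for independent jumps of probability $\mu$ gives

$$\phi_0(0)\ge1-e^{-\sqrt D/48}\ge1-1/(\mu m).$$

The *deficit* of a chip is $H$ minus its number of jumps so far. The shepherd works in stages $k=3^j,3^{j-1},\dots,1$. Stage $k$ starts with an active set $S$ of $\lfloor(k-\frac12)/\mu\rfloor$ chips. The invariant is that the deficits in $S$ are nonnegative and sum to at most $k\tau$, where $\tau$ is the number of rounds left. For the first stage there are enough chips, and the invariant holds because $H(k-\frac12)/\mu\le kT$.

While $\mu|S|>k-1$, the shepherd does the following. If an active chip has deficit zero, one such chip is retired from $S$. Otherwise the invariant implies $\tau>0$, and the shepherd plays weight 1 on $S$ and 0 elsewhere. By Eq. (1), at least $\mu|S|$ active chips jump, hence at least $k$. The invariant is preserved in both cases.

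The stage ends with $|S|=\lfloor(k-1)/\mu\rfloor$, having retired at least $\lfloor1/(2\mu)\rfloor\ge1/(4\mu)$ chips. If $k\ge3$, then

$$|S|/3\ \ge\ (k-\tfrac32)/(3\mu)\ =\ (k/3-\tfrac12)/\mu.$$

The next stage thus needs at most a third of $S$. Keeping the chips of smallest deficit establishes its invariant.

In all, at least $(j+1)/(4\mu)\ge(\log_3D)/(16\mu)$ chips are retired, and each ends with loss zero. □

### 7.2. Some hypothesis is needed

By Theorem 1, the drift set $\{-1,0,1\}$ has gap $O(\log T/m)$ for every loss with values in $[0,1]$. Moving its middle point slightly destroys this property, although $\mu$ remains 1.

**Theorem 8.** *For all $m$ and $T$, there is a game with $B=\{-1,\theta,1\}$ and losses in $[0,1]$ for which*

$$\phi_0(0)-V_m\ \ge\ \frac{T}{2(T+2m)}.$$

**Proof:** Choose an irrational $\theta\in(1/(2m),1/m)$. The final position of a chip then determines how often each drift was used. Let the loss be 0 if $+1$ was ever used, $1/2$ if only $\theta$ was used, and 1 otherwise.

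The shepherd puts weight 1 on the chips that have so far moved only by $\theta$, and weight 0 on the rest. If $a$ of the weighted chips move by $-1$ and $b$ move by $+1$, then Eq. (1) gives $a\le b+m\theta<b+1$. So $a\le b$ on every round, and $V_m\le1/2$.

On the other hand, independent mean-zero drifts in $\{-1,\theta\}$ give

$$\phi_0(0)\ \ge\ 1-\tfrac12(1+\theta)^{-T}\ \ge\ \tfrac12+\frac{T\theta}{2(1+T\theta)}\ \ge\ \tfrac12+\frac T{2(T+2m)}.\qquad\square$$

## 8. Open problems

Theorem 1 has a factor $n$ because one undecided chip can open $n$ debts at once. We do not know whether this factor is necessary, even for multiclass boosting.

We also do not know whether the term $\lambda\sqrt{T/m}$ in Theorem 2 is tight. For which sets of drifts, other than products, does a penalty with zero defect exist?

Finally, Theorem 7 depends on the drifts being discrete. When $B=[-1,1]$, does the gap tend to zero with $m$ uniformly over $T$ and over losses with values in $[0,1]$?
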